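\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The exact scope of copula non-identifiability\\ under max--min random censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In competing risks, the time and the cause of failure carry no information about
the dependence between the latent lifetimes. We determine exactly how far this
classical fact extends. The observed time may be any combination of maxima and
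minima of the latent times, which covers two-sided censorship and every coherent
system. We prove that \emph{every} copula can reproduce \emph{every} law of time
and cause if and only if at least one of two simplicial complexes, formed by the
non-cut sets and by the non-path sets of the scheme, is \emph{not contractible}.
The same condition is necessary and sufficient for every copula to admit a
Koziol--Green model, in which time and cause are independent, with arbitrary
censoring proportions. It holds for two-sided censorship, series--parallel
systems, order statistics and undirected two-terminal networks. For these
schemes no test of a copula has power above its level. For a directed network it
holds precisely when there is no cycle. In a consecutive-$k$-out-of-$m$ system,
independence of the components can be refuted precisely when
$m\not\equiv0,k\pmod{k+1}$. For a system censored from both sides the criterion
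reduces to a homology computation, whereas for a system censored from the right
it is algorithmically undecidable.
\end{abstract}

\section{Introduction}

Survival and reliability data often record just one of several latent times,
together with its label. Under right censorship the recorded time is a minimum.
Under censorship from both sides it is $Z=\max\{L,\min(X,Y)\}$, where $X$ is the
lifetime and $L$, $Y$ are the censoring times. When an engineering system is run
to failure, it is a longer expression in maxima and minima of the component
lifetimes, and the label names the component whose failure stopped the system. We
call any such expression a \emph{max--min scheme}, and the label $J$ the
\emph{cause}.

These data should be distinguished from autopsy data \citep{Me81}, which list all
failed components. They also differ from the auction data of \citet{Ko13}, which
pair the second-highest value with the label of the highest. Below, only the pair
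$(Z,J)$ is observed, and there are no covariates.

For the minimum, the basic fact about such data is negative. Every continuous law
of $(Z,J)$ is generated by independent latent times, so independence cannot be
checked \citep{Co59,Ts75,LPQ78}. The copula-graphic method accordingly assumes a
copula and solves for the margins \citep{ZK95,Ca95,RW01}. Information about the
copula comes only with further structure, such as parametric margins \citep{CV23}
or exclusion restrictions \citep{Ak26}. For the two-sided scheme with independent
latent times, the margins are recovered by the product-limit formulas of
\citet{PR06}.

A second line of work concerns the informative model of \citet{KG76}. For
independent latent times it is characterized by the independence of $Z$ and $J$;
see \citet{Ke24} for minima, \citet{Ab94} for the two-sided scheme and
\citet{VA26} for the corresponding property of order statistics. \citet{MBO26}
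develop closed-form estimation in the two-sided informative model. They contrast
that model with the copula approach, and stress that its structural condition can
be checked from the data.

Their comparison raises two questions. Once the scheme is richer than a minimum,
can the data say anything about the dependence between the latent times? And for
which schemes does a Koziol--Green model exist, whatever the dependence and the
censoring proportions? In a general scheme the equations for the margins are
singular at both ends of the time axis, and no product-limit formula is
available. To our knowledge neither question has been answered, and no general
existence theorem is known even for independent components. We show that the two
questions have the same answer, and that the answer is topological.

Our results are as follows.
\begin{enumerate}[(i)]
\item Let $\K$ and $\K^*$ be the complexes of non-cut sets and of non-path sets.
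If one of them is not contractible, then any law of $(Z,J)$ can be generated with
any copula, by a suitable choice of margins (Theorem~\ref{th:main} and
Section~\ref{sec:exist}). A non-zero signed domination is sufficient.

\item The condition is necessary. If both complexes are contractible, some copula
with a positive polynomial density cannot generate some Koziol--Green law,
whatever the margins (Section~\ref{sec:converse}).

\item In the first case no test of a copula has power above its level. In the
second there is a test of that copula with guaranteed level and exponentially
small error of the second kind at that law (Corollary~\ref{cor:test}).

\item The criterion is evaluated for the standard systems of reliability theory
and for systems observed under censorship (Section~\ref{sec:appl}). In general it
is undecidable.
\end{enumerate}

The proofs borrow three classical ideas. The existence argument is a form of the
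retract principle of \citet{Wa47}. The converse combines a construction of
copulas, which appears to be new, with the saturation technique of geometric
control theory \citep{JK81} and the dual-skeleton argument of \citet{St60,St62}.
Contractibility was used as a property of monotone Boolean functions by
\citet{KSS84}, in the different setting of decision trees.

Section~\ref{sec:model} defines the model and states the characterization, and
Sections~\ref{sec:exist} and~\ref{sec:converse} prove its two halves.
Section~\ref{sec:appl} gives the applications, and Sections~\ref{sec:disc}
and~\ref{sec:concl} close the paper.

\section{The model of max--min censorship}\label{sec:model}

\subsection{Schemes, observable laws and compatibility}

Let $E=\{1,\dots,m\}$, $m\ge2$, index the latent times, which we call components.
A \emph{scheme} is a coherent system in the sense of \citet{BP75}. It is given by
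a family $\K$ of subsets of $E$, closed under taking subsets, with
$\emptyset\in\K$ and $E\notin\K$. The sets outside $\K$ are the \emph{cuts}, and
the observed time is
\begin{equation}\label{eq:Z}
Z=\min_{S\notin\K}\ \max_{i\in S}X_i .
\end{equation}
Thus $Z\le t$ exactly when $\{i:X_i\le t\}$ is a cut. Every component is assumed
relevant: for each $i$ there is a \emph{witness} $S\in\K$ with
$S\cup\{i\}\notin\K$. A \emph{path} is a set whose complement belongs to $\K$.
The non-path sets form the Alexander dual
\[
\K^*=\{S\subset E:\ E\setminus S\notin\K\}.
\]
Both families are simplicial complexes. We realize $\K$ geometrically through
\begin{equation}\label{eq:Gamma}
\Gamma=\{x\in[0,\infty)^m:\ \supp x\in\K\},\qquad
|\K|=\Bigl\{x\in\Gamma:\ \sum_ix_i=1\Bigr\}.
\end{equation}
For the minimum, $\K=\{\emptyset\}$ and $|\K|$ is empty. As usual, the empty
space is not contractible and has non-zero reduced homology in degree $-1$.

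An \emph{observable law} is a probability law $T$ on $(0,\infty)\times E$ whose
first margin has a continuous distribution function (df) $H$. It is a
\emph{Koziol--Green law} if $T=H\otimes p$ for a probability vector $p$.

A copula $C$ is \emph{compatible} with a law $T$ on $[0,\infty]\times E$ if there
are dfs $F_1,\dots,F_m$ on $[0,\infty]$, a vector $U\sim C$ and a random index
$J$ such that, with $X_i=F_i^{-1}(U_i)$,
\[
X_J=Z\ \text{ almost surely},\qquad (Z,J)\sim T .
\]
Mass at $\infty$ has to be allowed already for the minimum, and mass at $0$ for
the maximum. A non-decreasing change of time commutes with \eqref{eq:Z}, so
compatibility with $H\otimes p$ does not depend on the continuous df $H$.

\begin{lemma}\label{lem:closed}
The set of compatible pairs $(C,T)$ is closed under weak convergence.
\end{lemma}

\begin{proof}
Let $(C_k,T_k)\to(C,T)$, the $k$th pair being realized by quantile functions
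$Q_i^k$ and by $(U^k,J^k)$. Pass to a subsequence. By Helly's theorem,
$Q_i^k\to Q_i$ at the continuity points of some non-decreasing
$Q_i:(0,1)\to[0,\infty]$. By Skorokhod's representation we may assume that
$(U^k,J^k)\to(U,J)$ almost surely, with $U\sim C$. The uniform variable $U_i$ is
almost surely a continuity point of $Q_i$, so monotonicity gives
$Q_i^k(U_i^k)\to Q_i(U_i)$. The map \eqref{eq:Z} is continuous on $[0,\infty]^m$.
Hence both requirements pass to the limit.
\end{proof}

The next lemma shows that ties and improper margins have no statistical
consequence for a copula with a density.

\begin{lemma}\label{lem:proper}
Let an absolutely continuous copula $C$ be compatible with an observable law $T$.
Then $J$ is almost surely the only index with $X_J=Z$. Moreover, $T$ is a limit
in total variation of laws generated by $C$ with continuous margins concentrated
on $(0,\infty)$.
\end{lemma}

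\begin{proof}
Under independence, and hence under $C$, a tie $X_i=X_j$ almost surely occurs
only at an atom of $F_i$. There are countably many atoms, and $Z$ avoids them.
This proves the first assertion.

For the second, take an open set $O\subset[0,\infty]$ that contains $0$, $\infty$
and all atoms of all the $F_i$, with $\Prob(Z\in O)<\varepsilon$. Redistribute
the mass of each $F_i$ continuously within each connected component of $O$, and
keep the same $U$. Then each $X_i$ either is unchanged or stays in its component.
So $(Z,J)$ is unchanged on $\{Z\notin O\}$.
\end{proof}

\subsection{Characterization of the saturated schemes}

Call a scheme \emph{saturated} if every copula is compatible with every
observable law. In a saturated scheme, complete knowledge of the law of the data
excludes no copula.

\begin{theorem}\label{th:main}
For every max--min scheme the following statements are equivalent.
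\begin{enumerate}[(a)]
\item The scheme is saturated.
\item Every copula with a positive polynomial density is compatible with every
Koziol--Green law $H\otimes p$ having $p_1,\dots,p_m>0$.
\item At least one of the complexes $\K$ and $\K^*$ is not contractible.
\end{enumerate}
\end{theorem}

The implication (a)$\Rightarrow$(b) is trivial. A convenient sufficient condition
for (c) is that
\begin{equation}\label{eq:chi}
\chi=\sum_{S\in\K}(-1)^{|S|}
\end{equation}
be non-zero, since $-\chi$ is the reduced Euler characteristic of $\K$. Up to
sign, $\chi$ is the coefficient of $x_1\cdots x_m$ in the multilinear form of the
structure function. In reliability theory this coefficient is called the
\emph{signed domination} \citep{SP78,Hu89,PS26}.

\section{Existence of margins for an arbitrary copula}\label{sec:exist}

\begin{proof}[Proof of (c)$\Rightarrow$(a)]
Replacing every $X_i$ by $1/X_i$ replaces $Z$ by $1/Z$, the complex $\K$ by
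$\K^*$, and $C$ by the copula of $\one-U$, where $\one=(1,\dots,1)$. We may
therefore assume that $\K$ is not contractible. By Lemma~\ref{lem:closed} it
suffices to treat a law $T$ with masses $q_k>0$ at points $(t_k,i_k)$, where
$0<t_1<\dots<t_N<\infty$. Such laws are weakly dense.

\emph{Step 1: a regularized recursion.} For $x\in\Real^m$ and $\delta>0$ put
\[
h(x)=\Prob\bigl(\{i:U_i\le x_i\}\notin\K\bigr),\qquad
h_\delta(x)=h(x)+\delta\sum_ix_i .
\]
The function $h$ is continuous and non-decreasing. It vanishes on $\Gamma$, and
it equals $1$ whenever $\{i:x_i\ge1\}$ is a cut. Start from $x^0=a\in\Gamma$, and
obtain $x^k$ from $x^{k-1}$ by raising coordinate $i_k$ until $h_\delta$ has
increased by $q_k$. The slope of $h_\delta$ in each coordinate is at least
$\delta$, so $x^k$ is uniquely defined and continuous in $a$. Summing the
increments gives
\[
h(x^N)+\delta\sum_i(x_i^N-a_i)=1 .
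\]
Hence $h(x^N)<1$, and $\{i:x^N_i\ge1\}\in\K$. The coordinatewise positive part
\[
r(a)=(x^N-\one)_+
\]
is therefore a continuous map $\Gamma\to\Gamma$, and $r(a)\ge(a-\one)_+$.

\emph{Step 2: the map $r$ has a zero.} Suppose it has none. Then $|\K|$ is
non-empty. For $z\in|\K|$ the vector $w(z)=((m+1)z-\one)_+$ is non-zero, and its
support lies both in that of $z$ and in that of $r((m+1)z)$. Two non-zero points
of $\Gamma$ with nested supports are joined by a segment in
$\Gamma\setminus\{0\}$. Thus the maps
\[
z\mapsto z,\qquad z\mapsto w(z),\qquad z\mapsto r((m+1)z)
\]
are homotopic in $\Gamma\setminus\{0\}$. The last is homotopic to a constant
through $r(sz)$, $0\le s\le m+1$. Dividing by the sum of the coordinates, we find
that $|\K|$ is contractible, a contradiction.

\emph{Step 3: the margins.} Take $a$ with $r(a)=0$, so that every $x^k$ lies in
$[0,1]^m$. Put $F_i(t)=x_i^k$ for $t_k\le t<t_{k+1}$, where $t_0=0$ and
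$t_{N+1}=\infty$. Only $X_{i_k}$ can take the value $t_k$, and
\[
\Prob(Z=t_k,\,J=i_k)=h(x^k)-h(x^{k-1})
=q_k-\delta\bigl(x^k_{i_k}-x^{k-1}_{i_k}\bigr).
\]
The subtracted terms add up to at most $m\delta$. So $C$ is compatible with a law
within $m\delta$ of $T$ in total variation. Let $\delta\downarrow0$ and apply
Lemma~\ref{lem:closed}.
\end{proof}

\section{Construction of a copula that the data can refute}\label{sec:converse}

The proof of (b)$\Rightarrow$(c) runs as follows. For a suitable copula, any
margins that generate a Koziol--Green law trace a curve which must start on a
cone $A$ over $\K$ and end on a cone $B$ over $\K^*$. The copula determines the
map from the start of the curve to its end (Section~\ref{ssec:gates}). This map
can approximate any compactly supported diffeomorphism
(Section~\ref{ssec:control}). When both complexes are contractible, some such
diffeomorphism moves $A$ off $B$ (Section~\ref{ssec:top}), and then no margins
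exist. We begin by removing a degenerate case.

\subsection{Links between components}

Two components $i,j$ have a \emph{parallel link} if they lie in a common minimal
cut, and a \emph{series link} if they lie in a common minimal path. Equivalently,
there is a \emph{witness} $S\subset E\setminus\{i,j\}$ such that
\begin{align*}
&S\cup\{i\},\ S\cup\{j\}\in\K,\quad S\cup\{i,j\}\notin\K &&\text{(parallel link)},\\
&S\in\K,\quad S\cup\{i\},\ S\cup\{j\}\notin\K &&\text{(series link)}.
\end{align*}
A pair may have both kinds of link, or neither.

\begin{lemma}\label{lem:support}
Let a copula with a positive density be compatible with $H\otimes p$, and put
$R=\{i:p_i>0\}$. Then there is a set $D\subset E$ such that $D\setminus R\in\K$
and every $i\in R$ lies in a minimal cut contained in $D$. In particular, if
$R=\{i,j\}$, then $i$ and $j$ are linked.
\end{lemma}

\begin{proof}
Fix $t$ with $0<H(t)<1$ and let $D=\{l:F_l(t)>0\}$. For $i\in R$ we have
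$F_i(t)<1$, because $\Prob(Z>t,J=i)>0$. Since the density is positive, there is a
positive probability that by time $t$ all of $D\setminus R$ has failed and none
of $R$ has. If $D\setminus R$ were a cut, this would force $J\notin R$, which is
impossible.

Next, for $i\in R$ the event $\{Z\le t,J=i\}$ has positive probability. Almost
surely on it, $\{l:X_l\le Z\}$ is a cut contained in $D$, and by
Lemma~\ref{lem:proper} it ceases to be a cut when $i$ is removed. So it contains
a minimal cut through $i$.

Finally let $R=\{i,j\}$. Either one of the two minimal cuts contains both $i$ and
$j$, or $D\setminus R$ witnesses a series link.
\end{proof}

\begin{lemma}\label{lem:triangle}
Suppose that $\chi=0$ and that every two components are linked. Then there are
distinct components $a,b,j$ such that the pair $\{a,b\}$ has links of both kinds,
and the pairs $\{a,j\}$ and $\{b,j\}$ have a link of the same kind.
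\end{lemma}

\begin{proof}
A coherent system is series--parallel if and only if every minimal cut meets
every minimal path in exactly one element \citep{Gu77,KLNSW93}. For such a system
$\chi=\pm1$, since the top coefficient of the structure function is
multiplicative, up to sign, under series and parallel composition. Hence there
are a minimal cut $S$ and a minimal path $S'$ with two common elements $a,b$. If
$S$ or $S'$ has a third element, take it as $j$.

Otherwise $S=S'=\{a,b\}$, and every other minimal cut contains exactly one of
$a,b$. Let $E_a$ consist of the components other than $a$ that lie in a minimal
cut avoiding $b$, and define $E_b$ symmetrically. The set $E_a$ is non-empty,
because $E\setminus\{b\}$ is a cut and $\{a\}$ is not. The same holds for $E_b$.
Suppose that the two sets are disjoint. Then a component of $E_a$ affects the
system only when $a$ has failed and $b$ has not, and a component of $E_b$ only in
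the opposite situation. Two such components cannot be linked. So there is
$j\in E_a\cap E_b$, and it has a parallel link with both $a$ and $b$.
\end{proof}

\subsection{From maps to copulas}\label{ssec:gates}

For $x\in\Real^m$ put
\[
\tau(x)=\max_{S\notin\K}\ \min_{i\in S}x_i,\qquad \|x\|=\max_ix_i-\min_ix_i .
\]
The set $\{i:x_i\ge s\}$ is a cut if and only if $s\le\tau(x)$. Let
$V=\{\eta\in\Real^m:\sum_i\eta_i=0\}$, on which $\|\cdot\|$ is a norm. Let $\pi$
be the orthogonal projection onto $V$, and let $e_1,\dots,e_m$ be the standard
basis. Define the closed cones
\[
A=\{\eta\in V:\tau(\eta)=\min_i\eta_i\},\qquad
B=\{\eta\in V:\tau(\eta)=\max_i\eta_i\}.
\]
They meet only at the origin. More precisely,
\begin{equation}\label{eq:cones}
\max\{\|\eta\|,\|\eta'\|\}\le\|\eta'-\eta\|\qquad(\eta\in A,\ \eta'\in B).
\end{equation}
Indeed, with $u=\eta'-\eta$ we have
$\max\eta'-\min\eta=\tau(\eta')-\tau(\eta)\le\max u$. Combine this with
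$\max\eta\le\max\eta'-\min u$ and with $\min\eta'\ge\min\eta+\min u$.

A \emph{ramp} is a smooth non-decreasing function on $\Real$ that vanishes near
$-\infty$ and is constant near $+\infty$. For a ramp $\psi$ set
\[
P_{ij}^{\psi}(\eta)=\eta+\psi(\eta_j-\eta_i)\,(e_j-e_i).
\]
This is a bi-Lipschitz diffeomorphism of $V$: it replaces $\xi=\eta_j-\eta_i$ by
$\xi+2\psi(\xi)$ and preserves the orthogonal coordinates. The \emph{elementary
maps} of the scheme are the translations of $V$, the maps $P^\psi_{ij}$ for pairs
with a parallel link, and the maps $(P^\psi_{ij})^{-1}$ for pairs with a series
link.

\begin{proposition}\label{prop:gates}
Suppose that a finite composition $\Psi$ of elementary maps satisfies
$\Psi(A)\cap B=\emptyset$. Then some copula is incompatible with the
Koziol--Green laws having $p_1=\dots=p_m=1/m$.
\end{proposition}

\begin{proof}
By inserting translations, write $\Psi=G_N\circ\dots\circ G_1$, where each $G_k$
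has one of the forms
\begin{align*}
\text{(T)}\quad&\eta\mapsto\eta-\pi v, &&v\in[0,\infty)^m,\\
\text{(P)}\quad&\eta\mapsto P^\psi_{ij}(\eta)-w\,\pi e_j,
  &&\text{$i,j$ with a parallel link},\ w=\psi(\infty),\\
\text{(S)}\quad&\eta\mapsto (P^\psi_{ij})^{-1}(\eta-w\,\pi e_i),
  &&\text{$i,j$ with a series link},\ w=\psi(\infty).
\end{align*}
Give $G_k$ the mass $\sum_iv_i$ in the first case and $w$ in the other two, and
let $W$ be the total of these masses. Choose $\rho\ge1$ so that every $\psi'$
vanishes outside $[-\rho,\rho]$. Fix $c>4W+2\rho$ and put $\ell=(N+1)c$.

\emph{Step 1: the copula.} We build a finite measure $\nu$ on $\Real^m$ from
pieces. A piece of the first two types below has one \emph{active} coordinate, or
a linked pair of them, together with a corresponding witness $S$. Its inactive
coordinates are uniform on $[-3,-2]$ if they belong to $S$, and uniform on
$[\ell+2,\ell+3]$ otherwise.
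\begin{enumerate}[(1)]
\item \emph{Base pieces.} For each $i$ there is a piece of mass $\ell$ whose
active coordinate $u_i$ is uniform on $[0,\ell]$.
\item \emph{Gates.} If $G_k$ has the form (T), gate $k$ consists of one piece of
mass $v_i$ for each $i$, with $u_i$ active and uniform on $[kc-1,kc+1]$. If $G_k$
has the form (P) or (S), gate $k$ is one piece of mass $w$, with active
coordinates $(u_i,u_j)=(kc-\xi/2,\ kc+\xi/2)$, where $\xi$ is distributed
according to $d\psi$.
\item \emph{Strands.} There are two pieces of mass $M>2m(m\ell+W)$ each, uniform
on the segments $\{s\one:-1\le s\le0\}$ and $\{s\one:\ell\le s\le\ell+1\}$.
\end{enumerate}
Write $m\theta$ for the total mass. The probability measure $\nu/(m\theta)$ has
continuous margins. Let $C$ be its copula.

Suppose that $C$ is compatible with $H\otimes p$, and take $H$ uniform on
$(0,\theta)$. Multiply the probability by $m\theta$ and transform the uniform
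variables back to the margins of $\nu$. We obtain a measure $\mu$, a vector $u$
distributed as $\nu$, and non-decreasing functions $x_i(t)$, such that
$\{X_i\le t\}=\{u_i\le x_i(t)\}$ up to null sets and
\begin{equation}\label{eq:rate}
\mu(s<Z\le t,\ J=i)=t-s\qquad(0\le s\le t\le\theta).
\end{equation}

\emph{Step 2: confinement.} Put $t_-=M/(2m)$ and $t_+=\theta-t_-$. The events
$\{Z\le t_-,J=i\}$ and $\{Z>t_+,J=i\}$ each have more mass than the base pieces
and gates together. Each therefore meets the strands in positive mass, which gives
\[
-1\le x_i(t_-)\le x_i(t_+)\le\ell+1\qquad(i\in E).
\]
Consequently, on each base piece and gate, the components of the witness have
failed by time $t_-$, and the other inactive components survive beyond $t_+$.
During $(t_-,t_+]$ the scheme thus reduces on that piece to $X_i$,
$\max(X_i,X_j)$ or $\min(X_i,X_j)$, and only an active component can be the
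cause.

Let $y_i(t)$ be $x_i(t)$ truncated to $[0,\ell]$. For $t_-\le s\le t\le t_+$, the
mass of the $i$th base piece that fails in $(s,t]$ is $y_i(t)-y_i(s)$, all with
cause $i$. By \eqref{eq:rate}, $y$ is continuous on $[t_-,t_+]$.

\emph{Step 3: a curve from $A$ to $B$.} A strand point $s\one$ has failed by time
$t$ if and only if $s\le\tau(x(t))$. The mass that fails by $t_-$ is $M/2$, and
so is the mass that survives $t_+$. Hence $\tau(y(t_-))=0$ and
$\tau(y(t_+))=\ell$. Let $t_0$ be the last time with $\tau(y)=0$, and $t_1$ the
first time with $\tau(y)=\ell$. Put $\eta(t)=\pi y(t)$. Since $y$ lies in
$[0,\ell]^m$,
\begin{equation}\label{eq:ends}
\eta(t_0)\in A,\qquad \eta(t_1)\in B .
\end{equation}
No strand mass fails between $t_0$ and $t_1$. Let $g_i(s,t)$ be the gate mass
that fails in $(s,t]$ with cause $i$. Then \eqref{eq:rate} reads
$y(t)-y(s)+g(s,t)=(t-s)\one$, and so
\begin{equation}\label{eq:motion}
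\eta(t)=\eta(s)-\pi g(s,t)\qquad(t_0\le s\le t\le t_1).
\end{equation}
In particular $\|\eta(t)-\eta(s)\|\le W$. By \eqref{eq:cones} both points in
\eqref{eq:ends} have norm at most $W$. Hence $\|y(t)\|\le2W$ throughout
$[t_0,t_1]$, the coordinates of $y(t_0)$ are at most $W$, and those of $y(t_1)$
are at least $\ell-W$.

We can therefore choose times $s_0<\dots<s_N$ in $(t_0,t_1)$ such that the
coordinates of $y(s_k)$ have mean $(k+\frac12)c$. By the choice of $c$, at time
$s_k$ the gates $1,\dots,k$ have failed completely and the later gates have not
begun to fail. Thus $\eta(s_0)=\eta(t_0)$ and $\eta(s_N)=\eta(t_1)$.

\emph{Step 4: passage through a gate.} We claim that
$\eta(s_k)=G_k(\eta(s_{k-1}))$. For the form (T) this is \eqref{eq:motion}. For
the other forms choose $s\in(s_{k-1},s_k)$ with $y_i(s)+y_j(s)=2kc$, and put
$\xi^*=\eta_j(s)-\eta_i(s)$. On gate $k$,
\[
X_j\le s<X_i\quad\text{if }\xi<\xi^*,\qquad\qquad
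X_i\le s<X_j\quad\text{if }\xi>\xi^* .
\]
In case (P) the whole gate fails after $s$, and the cause is the later of the two
components. Thus
\[
\eta(s)=\eta(s_{k-1}),\qquad
g(s_{k-1},s_k)=\psi(\xi^*)e_i+(w-\psi(\xi^*))e_j .
\]
In case (S) the whole gate fails by time $s$, and the cause is the earlier
component. Thus
\[
\eta(s)=\eta(s_k),\qquad
g(s_{k-1},s_k)=\psi(\xi^*)e_j+(w-\psi(\xi^*))e_i .
\]
In both cases substitution into \eqref{eq:motion} proves the claim. Hence
$\eta(t_1)=\Psi(\eta(t_0))$, and \eqref{eq:ends} contradicts
$\Psi(A)\cap B=\emptyset$.
\end{proof}

\subsection{Which maps can be approximated?}\label{ssec:control}

A parallel link can only stretch the difference $\eta_j-\eta_i$, and a series
link can only compress it. The elementary maps therefore generate a semigroup
that need not be a group. The triple of Lemma~\ref{lem:triangle} removes this
restriction in the limit. Distances between maps of $V$ will be measured by
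\[
\varrho(\Psi,\Psi')=\sup_{\eta\in V}\frac{\|\Psi(\eta)-\Psi'(\eta)\|}{1+\|\eta\|}.
\]

\begin{proposition}\label{prop:control}
Suppose that $\chi=0$ and that every two components are linked. Then every
compactly supported diffeomorphism of $V$ is a $\varrho$-limit of finite
compositions of elementary maps.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the set of Lipschitz maps $\Psi$, with $\Psi-\mathrm{id}$
bounded, that are $\varrho$-limits of such compositions. It is closed under
composition. Indeed, approximate the outer map first; its approximant is
Lipschitz, and the inner map can then be approximated as finely as needed.

\emph{Step 1: a cone of vector fields.} Let $\mathfrak X$ be the space of smooth
vector fields on $V$ that are bounded together with each of their derivatives.
Write $e^{tf}$ for the flow of $f$, and put
\[
\mathfrak w=\{f\in\mathfrak X:\ e^{tf}\in\mathcal S\text{ for all }t\ge0\}.
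\]
This set has three properties.
\begin{enumerate}[(W1)]
\item If $f\in\mathfrak X$, $\Psi_t\in\mathcal S$ and
$\Psi_t=\mathrm{id}+tf+{\rm o}(t)$ uniformly as $t\downarrow0$, then
$f\in\mathfrak w$. Indeed, the Euler iterates $(\Psi_{t/k})^k$ converge uniformly
to $e^{tf}$. Taking $\Psi_t=e^{tf_1}e^{tf_2}$ shows that $\mathfrak w$ is a
convex cone.
\item If a uniformly bounded sequence in $\mathfrak w$ converges locally
uniformly to $f\in\mathfrak X$, then $f\in\mathfrak w$. By Gronwall's inequality
the flows converge locally uniformly. Their displacements are uniformly bounded,
so they converge in $\varrho$.
\item If $\pm f_1\in\mathfrak w$ and $f_2\in\mathfrak w$, then the push-forward
$(e^{sf_1})_*f_2$ lies in $\mathfrak w$ for all real $s$. Its flow is
$e^{sf_1}e^{tf_2}e^{-sf_1}$.
\end{enumerate}

\emph{Step 2: reduction to matrices.} Let $\W$ be the set of rank-one operators
$vk^\top$, with $v,k\in V\setminus\{0\}$, such that
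$\psi(k^\top\eta)\,v\in\mathfrak w$ for every smooth non-decreasing $\psi$ that
is bounded together with each of its derivatives. The condition does not depend
on the factorization. The set $\W$ is invariant under positive scaling, and by
(W2) it is closed among the rank-one operators.

Apply (W1) to translations and to $P^{t\psi}_{ij}$ or its inverse, and then
approximate by ramps plus constants, using (W2). This gives
\begin{equation}\label{eq:gen}
\varepsilon\,(e_j-e_i)(e_j-e_i)^\top\in\W,
\end{equation}
with $\varepsilon=1$ for a parallel link and $\varepsilon=-1$ for a series link.
Furthermore,
\begin{equation}\label{eq:conj}
\pm\Lambda\in\W\quad\Longrightarrow\quad
e^{s\Lambda}\,\W\,e^{-s\Lambda}=\W\quad\text{for all }s\in\Real .
\end{equation}
To see this, write $\Lambda=vk^\top$ and $f_r(\eta)=r\tanh(k^\top\eta/r)\,v$.
Then $\pm f_r\in\mathfrak w$. As $r\to\infty$, the maps $e^{sf_r}$ and their
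first derivatives converge locally uniformly to those of $e^{s\Lambda}$, and the
derivatives are uniformly bounded. By (W3) and (W2), $\mathfrak w$ is invariant
under push-forward by $e^{s\Lambda}$. On the fields defining $\W$ this
push-forward acts as conjugation.

\emph{Step 3: $\W$ contains every rank-one operator.} Take $a,b,j$ from
Lemma~\ref{lem:triangle}, and put
\[
\alpha=e_a-e_b,\qquad \gamma_q=e_q-\tfrac12(e_a+e_b)\quad(q\ne a,b).
\]
The $\gamma_q$ form a basis of the orthogonal complement $\alpha^\perp$ in $V$.
Also $e_q-e_a=\gamma_q-\alpha/2$ and $e_q-e_b=\gamma_q+\alpha/2$.

Since $\pm\alpha\alpha^\top\in\W$, we may conjugate by the dilation of $\alpha$
by any factor $s>0$. A link of sign $\varepsilon$ from $q$ to $a$ (put
$\sigma=-1$) or to $b$ (put $\sigma=1$) then gives
\[
\varepsilon\,\bigl(\gamma_q+s\sigma\alpha/2\bigr)
\bigl(\gamma_q+s^{-1}\sigma\alpha/2\bigr)^\top\in\W .
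\]
Rescale, and let $s\to\infty$ or $s\to0$. It follows that
\begin{equation}\label{eq:shear}
\varepsilon\sigma\,\alpha\gamma_q^\top\in\W,\qquad
\varepsilon\sigma\,\gamma_q\alpha^\top\in\W .
\end{equation}
For $q=j$ both values of $\sigma$ occur with the same $\varepsilon$. So
$\pm\alpha\gamma_j^\top$ and $\pm\gamma_j\alpha^\top$ belong to $\W$. The
corresponding shears generate $SL(\Pi)$, where
$\Pi=\operatorname{span}(\alpha,\gamma_j)$, acting as the identity on
$\Pi^\perp$. By \eqref{eq:conj} we may thus conjugate by the map
$\alpha\mapsto s\alpha$, $\gamma_j\mapsto s^{-1}\gamma_j$, for $s\ne0$ of
\emph{either} sign.

For $q\ne a,b,j$ write $\gamma_q=\gamma_q'+c_q\gamma_j$ with
$0\ne\gamma_q'\perp\Pi$. The conjugates of \eqref{eq:shear} are
\[
\varepsilon\sigma s\,\alpha(\gamma_q'+sc_q\gamma_j)^\top,\qquad
\varepsilon\sigma s^{-1}(\gamma_q'+s^{-1}c_q\gamma_j)\alpha^\top .
\]
Rescale, and let $s\to0^\pm$ in the first and $s\to\pm\infty$ in the second. We
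conclude that $\pm\alpha k^\top$ and $\pm k\alpha^\top$ lie in $\W$ for every $k$
in the basis $\{\gamma_j\}\cup\{\gamma_q'\}$ of $\alpha^\perp$. These shears
generate $SL(V)$, so $\W$ is invariant under conjugation by $SL(V)$. This action
is transitive on the rank-one operators with a given non-zero trace. As $\W$
contains $\pm\alpha\alpha^\top$ and is closed, it contains all rank-one
operators.

\emph{Step 4: conclusion.} A smooth compactly supported function on $\Real$ is a
difference of two ramps. By Step~3 and (W2), $\mathfrak w$ therefore contains all
fields $\cos(k^\top\eta+c)\,v$, and hence all trigonometric polynomial fields.
Every member of $\mathfrak X$ is a bounded, locally uniform limit of these: cut
off, extend periodically and take Fej\'er means. Thus $\mathfrak w=\mathfrak X$.

Let $\Theta$ be a compactly supported diffeomorphism, and let $t_v$ be the
translation by $v$. The map $\Theta t_v\Theta^{-1}$ is the time-one flow of
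$\Theta_*v\in\mathfrak X$, so $\Theta t_v\Theta^{-1}t_{-v}\in\mathcal S$. This
map agrees with $\Theta$ outside $v+\supp\Theta$, and its displacement is bounded
uniformly in $v$. It therefore converges to $\Theta$ in $\varrho$ as
$\|v\|\to\infty$.
\end{proof}

\subsection{Separation of the two cones}\label{ssec:top}

We use three results from geometric topology.
\begin{enumerate}[(F1)]
\item A contractible simplicial complex with at most seven vertices is
collapsible \citep{BD05}.
\item Let $O$ be a piecewise linear $d$-manifold without boundary, and let
$O'\subset O$ be open. Let $P\subset O$ be a closed subpolyhedron of dimension
$r\le d-3$ with $P\setminus O'$ compact. If the pair $(O,O')$ is $r$-connected,
then $P\subset h(O')$ for some compactly supported homeomorphism $h$ of $O$. This
is the engulfing theorem of \citet{St62}.
\item For $d\ge5$, every compactly supported homeomorphism $\Theta$ of $\Real^d$
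is a uniform limit of compactly supported diffeomorphisms. This is Lemma~2 of
\citet{Mu14}, due to Munkres, Connell and Bing. The isotopy to the identity
required there is $t\,\Theta(\cdot/t)$, $0<t\le1$.
\end{enumerate}

\begin{proposition}\label{prop:top}
If $\K$ and $\K^*$ are contractible, then $\Theta(A)\cap B=\emptyset$ for some
compactly supported diffeomorphism $\Theta$ of $V$.
\end{proposition}

\begin{proof}
Represent $\eta\in V$ by $x=\eta-(\min_i\eta_i)\one$. This identifies $A$ with
the cone $\Gamma$ of \eqref{eq:Gamma}. The homotopy $(x-s\tau(x)\one)_+$,
$0\le s\le1$, is a deformation retraction of $V\setminus B$ onto
$A\setminus\{0\}$, which is homotopy equivalent to $|\K|$. So $V\setminus B$ is
contractible. The reflection $\eta\mapsto-\eta$ carries $B$ and $A$ to the cones
$A$ and $B$ of the dual scheme. So $V\setminus A$ is contractible too.

\emph{(a) The case $m\le5$.} By (F1), $\K$ collapses to a vertex. Taking the cone
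over each collapse, and finally collapsing the remaining edge, we collapse $A$
onto $A_0=\pi\{x\in\Gamma:\sum_ix_i\ge1\}$. Thus there are closed sets
$A_0\subset A_1\subset\dots\subset A_N=A$ with $A_{k+1}=A_k\cup\sigma$. Here
$\sigma$ is a simplex, the join of a vertex $v$ and the opposite face $\sigma'$,
and $A_k\cap\sigma$ is the join of $v$ and $\partial\sigma'$.

The set $A_0$ misses $B$. Suppose that $\Theta_k(A_k)$ misses $B$. On $\sigma$
let $\lambda$ be the least of the barycentric coordinates belonging to the
vertices of $\sigma'$, so that $A_k\cap\sigma=\{\lambda=0\}$. Choose $\delta>0$
such that $\{\lambda<\delta\}$ misses $\Theta_k^{-1}(B)$. Take a smooth
$\phi\ge0$ with compact support disjoint from $A_k$, equal to $1$ on
$\{\lambda\ge\delta\}$. Let $v'$ be the barycentre of $\sigma'$. The flow of
$\phi\cdot(v-v')$ fixes $A_k$, maps $\sigma$ into itself, and decreases $\lambda$
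at a constant rate on $\{\lambda\ge\delta\}$. After a finite time it maps
$\sigma$ into $\{\lambda<\delta\}$. Let $\Theta_{k+1}$ be this map followed by
$\Theta_k$. Induction completes the case.

\emph{(b) The case $m\ge6$.} Put $d=\dim V=m-1\ge5$. Let $O_A$ and $O_B$ be the
open $1$-neighbourhoods of $A$ and $B$. They are star-shaped, hence contractible.
The set $O_A\setminus A$ has trivial homotopy groups. Indeed, it is invariant
under shrinking towards the origin, and every compact subset of the contractible
set $V\setminus A$ can be shrunk into it. The same holds for $O_B\setminus B$.

Take a locally finite triangulation of $V$ of mesh at most $1$. By
\eqref{eq:cones}, only finitely many closed simplices meet both $O_A$ and $O_B$.
Let $D$ be their union. Let $P$ be the subcomplex formed by the simplices that
miss $O_A$, together with the faces of dimension at most $d-3$ of the simplices
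that meet $O_B$. Let $P'$ be the union of those simplices of the barycentric
subdivision that have no vertex in $P$.

The set $P\cap O_A$ lies in $D$ and has dimension at most $d-3$. The set
$P'\cap O_B$ also lies in $D$, because a simplex that misses $O_A$ belongs to
$P$. It has dimension at most $2\le d-3$: inside a simplex that meets $O_B$, the
vertices of $P'$ are barycentres of faces of dimension $d-2$, $d-1$ or $d$. Apply
(F2) to the pairs $(O_A,O_A\setminus A)$ and $(O_B,O_B\setminus B)$, and extend
by the identity. We obtain compactly supported homeomorphisms $h_1,h_2$ of $V$
with
\[
h_1(A)\subset O_A\setminus P,\qquad h_2(B)\subset O_B\setminus P' .
\]

Let $\kappa:V\to[0,1]$ be linear on the simplices of the subdivision, equal to
$0$ at the vertices in $P$ and to $1$ at the other vertices. Then
$\kappa^{-1}(0)=P$ and $\kappa^{-1}(1)=P'$. By compactness there is $\delta>0$
such that $\kappa\ge\delta$ on $h_1(A)\cap D$ and $\kappa\le1-\delta$ on
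$h_2(B)\cap D$. Define $h_3$ by multiplying the barycentric coordinates at the
vertices in $P'\cap D$ by a constant $\omega>0$ and renormalizing. This is a
compactly supported homeomorphism that preserves every simplex. On $D$ it
replaces $\kappa$ by $\omega\kappa/(\omega\kappa+1-\kappa)$. For large $\omega$
it therefore maps $D\cap\{\kappa\ge\delta\}$ into $\{\kappa>1-\delta\}$.

A common point of $h_3h_1(A)$ and $h_2(B)$ would lie in a simplex that meets both
$O_A$ and $O_B$, hence in $D$. We have just excluded this. So $h_2^{-1}h_3h_1$
moves $A$ off $B$. By \eqref{eq:cones} the image is at a positive distance from
$B$, and (F3) supplies the required diffeomorphism.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of (b)$\Rightarrow$(c)]
Suppose that $\K$ and $\K^*$ are both contractible, so that $\chi=0$. We show
that (b) fails.

If two components $i,j$ are not linked, Lemma~\ref{lem:support} shows that the
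independence copula is incompatible with $H\otimes p$ for $p_i=p_j=1/2$. By
Lemma~\ref{lem:closed} this remains true for all nearby $p$, including strictly
positive ones.

Suppose now that every pair is linked, and take $\Theta$ from
Proposition~\ref{prop:top}. By \eqref{eq:cones} and compactness, there is
$\delta>0$ such that the distance from $\Theta(\eta)$ to $B$ is at least
$\delta(1+\|\eta\|)$ for all $\eta\in A$. Proposition~\ref{prop:control} gives a
composition $\Psi$ of elementary maps with $\varrho(\Psi,\Theta)<\delta$. Then
$\Psi(A)\cap B=\emptyset$. By Proposition~\ref{prop:gates}, some copula is
incompatible with $H\otimes p$ for uniform $p$. By Lemma~\ref{lem:closed}, so is
every copula close to it. Copulas with positive polynomial densities are dense:
mix a Bernstein approximation \citep{SS04} with a small multiple of the
independence copula. This proves Theorem~\ref{th:main}.
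\end{proof}

\section{Applications}\label{sec:appl}

\subsection{When can a copula be tested?}

Let $C$ be absolutely continuous. Let $\mathcal H(C)$ be the hypothesis that the
latent times have copula $C$ and continuous margins on $(0,\infty)$, which are
otherwise unknown. The data are $n$ independent copies of $(Z,J)$.

\begin{corollary}\label{cor:test}
Let $0<\varepsilon<1$.
\begin{enumerate}[(a)]
\item If $\K$ or $\K^*$ is not contractible, then for every $n$, every test of
$\mathcal H(C)$ of level $\varepsilon$ has power at most $\varepsilon$ at every
observable law.
\item If both are contractible, there is a copula $C$ with a positive polynomial
density, and a test of $\mathcal H(C)$ of level $\varepsilon$ for every $n$,
whose error of the second kind at some Koziol--Green law is exponentially small
in $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), Theorem~\ref{th:main} and Lemma~\ref{lem:proper} show that every
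observable law is a total variation limit of null laws. The same then holds for
their $n$-fold products.

In case (b), take an incompatible pair $(C,T)$ from Theorem~\ref{th:main}.
Measure the distance between two laws by the largest uniform distance between
their subdistribution functions $\Prob(Z\le t,J=i)$. Reject when the distance
from the empirical law to the set of null laws exceeds
$\{\log(2m/\varepsilon)/(2n)\}^{1/2}$. The
Dvoretzky--Kiefer--Wolfowitz--Massart inequality \citep{Ma90} and a union bound
give the level. By Lemma~\ref{lem:closed}, $T$ is at a positive distance from the
null laws, and the same inequality gives the exponential bound.
\end{proof}

\subsection{Systems censored from one side and from both sides}

For $Z=\max\{L,\min(X,Y)\}$ the complex $\K$ consists of the edge $\{X,Y\}$ and
the isolated vertex $L$. It is disconnected, so the scheme is saturated. Every
law of the two-sided informative model is therefore also generated by every
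copula of $(L,X,Y)$, with suitable margins. The diagnostic of \citet{Ab94} and
\citet{MBO26} tests the power relations between the margins \emph{given} the
independence of $L$, $X$ and $Y$. No diagnostic can test that independence
itself.

Now replace $X$ by the lifetime $Z_0$ of a coherent system with complex $\K_0$,
the failing component being recorded whenever the failure is observed.

\begin{corollary}\label{cor:cens}
\leavevmode
\begin{enumerate}[(a)]
\item The scheme $\min(Z_0,Y)$ is saturated if and only if $\K_0$ is not
contractible.
\item The scheme $\max\{L,\min(Z_0,Y)\}$ is saturated if and only if $\K_0$ has
non-zero reduced integral homology.
\item No algorithm decides from the list of minimal cuts whether a scheme is
saturated, even among schemes of the form (a).
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $\K=\K_0$. The complex $\K^*$ is the union of the full simplex on
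the system components and the cone with apex $Y$ over $\K_0^*$. These two
contractible complexes meet in $\K_0^*$, so $\K^*$ is homotopy equivalent to the
suspension of $\K_0^*$. In (b) the complex $\K^*$ is the same, and likewise $\K$
is homotopy equivalent to the suspension of $\K_0$. The suspension of a finite
complex is contractible exactly when the complex is acyclic over $\mathbb Z$. By
Alexander duality \citep{BT09}, $\K_0$ is acyclic exactly when $\K_0^*$ is. Parts
(a) and (b) now follow from Theorem~\ref{th:main}.

Every finite complex that is not a cone is the complex $\K_0$ of a coherent
system. Cones are contractible and easy to recognize. An algorithm as in (c)
would thus decide the contractibility of finite complexes. This is impossible, as
a consequence of Novikov's theorem \citep[Appendix]{Ta16}.
\end{proof}

\begin{remark}
Let $\K_0$ be acyclic but not contractible. In (a), $\K^*$ is then contractible
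and $\K$ has trivial homology, yet the scheme is saturated. So the criterion of
Theorem~\ref{th:main} cannot be reduced to homology, or to a fixed one of the two
complexes.
\end{remark}

\subsection{The standard systems of reliability theory}

Table~\ref{tab:systems} evaluates the criterion for the usual families. In a
network the components are the edges, and each edge is assumed to lie on some
simple path between the two terminals.

\begin{table}[!htp]
\centering
\caption{Saturation of the standard schemes with $m$ components}
\label{tab:systems}
\small
\begin{tabular}{lll}
\toprule
scheme & $|\chi|$ & saturated\\
\midrule
series--parallel & $1$ & always\\
$k$th order statistic & $\binom{m-1}{k-1}$ & always\\
undirected two-terminal network & Crapo's invariant & always\\
directed two-terminal network & $1$ or $0$ & iff there is no directed cycle\\
consecutive-$k$-out-of-$m$ & $1$ or $0$ & iff $m\equiv0$ or $k\pmod{k+1}$\\
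\bottomrule
\end{tabular}
\end{table}

The first row was noted in Lemma~\ref{lem:triangle}, and the second follows from
\eqref{eq:chi}. For an undirected network, join the terminals by an extra edge.
The resulting graphic matroid is connected, and $|\chi|$ is its $\beta$-invariant
\citep{Hu89}, which is positive \citep{Cr67}. For a directed network, both
complexes are contractible if there is a directed cycle, and are homotopy
equivalent to spheres otherwise \citep[Theorems~1.9 and~1.10]{GKL21}.

In the last row the components lie on a line, and the system fails as soon as $k$
adjacent components have failed. Here the answer is the same for all copulas with
a positive density, including independence.

\begin{proposition}\label{prop:consec}
Let $2\le k\le m$. If $m\equiv0$ or $k\pmod{k+1}$, the
consecutive-$k$-out-of-$m$ system is saturated. Otherwise there is a
Koziol--Green law that is incompatible with every copula having a positive
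density.
\end{proposition}

\begin{proof}
Let $\chi_m$ be the sum \eqref{eq:chi} for $m$ components. Decomposing a non-cut
set into runs of length less than $k$ gives
\[
\sum_{m\ge0}\chi_mz^m=\frac{G(z)}{1-zG(z)}=\frac{1-(-z)^k}{1-(-z)^{k+1}},
\qquad G(z)=\sum_{l<k}(-z)^l .
\]
So $\chi_m=\pm1$ for the two stated residues.

Otherwise $m=q(k+1)+r$ with $1\le r\le k-1$. Let $p$ have support
$R=\{1+l(k+1):0\le l\le q\}$, and suppose that a set $D$ as in
Lemma~\ref{lem:support} exists. The $k$ components between two successive
elements of $R$ form a cut, so one of them lies outside $D$. Each element of $R$
lies in a run of $k$ elements of $D$, and these runs are separated by the
components just found. Hence $m\ge(q+1)k+q=q(k+1)+k$, a contradiction.
\end{proof}

For instance, take $k=2$. By the test of Corollary~\ref{cor:test}, independence
of the components can be refuted from time and cause when $m=4,7,10,\dots$, and
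for no other $m$.

\section{Discussion}\label{sec:disc}

\textbf{Why topology appears.} The equations for the margins leave their initial
values free, subject to the system being alive at time zero. These values range
over the cone $\Gamma$. A choice is inadmissible if some margins exceed one
before the observed mass is used up, and those margins always form a non-cut set.
If every choice were inadmissible, the cone would supply a contraction of $\K$.
For competing risks the cone is a single point, so this aspect of the problem is
invisible in the classical theory.

\textbf{Consequences for practice.} In a saturated scheme with unrestricted
margins, the copula is an assumption that time and cause cannot check. A
sensitivity analysis over copulas always has a solution, and goodness of fit
cannot narrow it down. In an unsaturated scheme an assumed copula may admit no
margins at all, and this can be detected.

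\textbf{Limitations and extensions.} Theorem~\ref{th:main} concerns the existence
of margins, and it does not assert their uniqueness. Its converse produces
\emph{some} refutable copula. Independence itself is refutable when two
components are unlinked, and in the cases of Proposition~\ref{prop:consec}. We do
not know whether it is refutable in every unsaturated scheme. Finally, the
converse gives no useful bound on the sample size needed for a refutation.

\section{Conclusion}\label{sec:concl}

The non-identifiability of dependence, known for competing risks since the work
of Cox and Tsiatis, holds for all copulas in a max--min scheme exactly when the
non-cut complex or the non-path complex is not contractible. The same condition
decides whether Koziol--Green models exist for all copulas and all censoring
proportions. It is satisfied by two-sided censorship, order statistics and
undirected networks. It fails for some simple systems, the smallest having four
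components, and in those systems the time and cause of failure do carry
information about the dependence.

\end{document}
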